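# When diagonal nonlinear transformations preserve the signs of a precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal transformation of a weakly coupled multivariate normal turns the zeros of its precision matrix into small entries. We determine the signs of these entries. Suppose the normal vector has unit variances, a connected graph and nonnegative partial correlations, and that the coefficients in the regression of each variable on the others sum to at most $1/2$. We prove that applying any one square-integrable function to all coordinates makes every partial correlation strictly positive, in every dimension. The only nonconstant exceptions are the Hermite polynomials, up to scale and shift, and for these we locate all the zeros. For odd functions, $1/2$ improves to $1/\sqrt2$. Neither constant can be raised to $1$, and without a bound on the coupling only the Hermite polynomials preserve signs. The results account for a pattern in the numerical examples of Morrison, Baptista and Basor.

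## 1. Introduction

The precision matrix of a multivariate normal carries two kinds of qualitative information. Its zeros give the conditional independence graph, and the signs of its other entries are opposite to those of the partial correlations. When all partial correlations are nonnegative, the distribution is called *attractive*. For normal distributions this is equivalent to total positivity [7], and it is a useful constraint in estimation [15]. We call a normal distribution *balanced* if it becomes attractive after the signs of some coordinates are changed.

Let $X$ be normal with covariance $\Sigma_\rho=(\sigma_{ij})$ and precision $\Gamma_\rho$. Let $Y_i=f(X_i)$, as in the nonparanormal model [10], and let $\Gamma_\pi$ be the inverse covariance of $Y$. Morrison, Baptista and Basor [13] showed that if $\Gamma_\rho=I+B$ with $B$ small and $f$ is smooth and odd, then the entries of $\Gamma_\pi$ at non-edges are $O(\|B\|^2)$, subject to a restriction on the dimension. Shah, Lladser and Morrison [14] extended this to functions that need not be odd or identical. Both papers treat these entries as error terms.

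The matrices printed in [13] suggest that the errors have structure. In the grid example, the entries of the first row of $\Gamma_\pi$ at graph distances $1,2,3,4$ have signs $+,-,+,-$. All three examples there are balanced, and every printed nonzero off-diagonal entry of $\Gamma_\pi$ agrees with the following *sign rule*:

$$\operatorname{sign}(\Gamma_\pi)_{ij}=-\operatorname{sign}\sigma_{ij}\neq0\qquad\text{for all } i\ne j. \tag{1}$$

In this paper, we ask when (1) holds. The answer depends on the largest absolute row sum of the regression coefficients,

$$c=\max_i\sum_{j\ne i}|(\Gamma_\rho)_{ij}|/(\Gamma_\rho)_{ii}.$$

For a connected graph, unit variances and nonconstant $f$, we show the following.

1. If $X$ is attractive and $c\le1/2$, then (1) holds unless $f$ is a Hermite polynomial up to scale and shift. For odd $f$, it suffices that $X$ be balanced and $c\le1/\sqrt2$. Thus every edge keeps its sign and no zero survives.
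2. If $X$ is attractive and $f$ is a Hermite polynomial of degree at least two, then $(\Gamma_\pi)_{ij}=0$ exactly when a single vertex separates $i$ from $j$.
3. Every other $f$ reverses the sign of an edge in some attractive model. For odd monotone $f$, this already happens with $c<1$.

No smoothness or restriction on the dimension is needed. We also treat unequal variances and non-identical functions, and we bound the true edges from below. The third statement shows that total positivity does not explain (1), since increasing transformations preserve total positivity.

In matrix terms, the question is which entrywise functions preserve symmetric inverse $M$-matrices. Chen [3] proved that positive integer powers do, settling a conjecture of Neumann. Dellacherie, Martínez and San Martín [4] extended this to real powers at least one. They also studied other functions, including the exponential, on matrices with diagonally dominant inverse [4, 5]. Arbitrary increasing functions are allowed on ultrametric-type classes [4, 16]. The obstacle to treating a power series is that sums of inverse $M$-matrices need not be inverse $M$-matrices. Our main tool is a criterion for such sums. It shows that *every* power series $\sum_{k\ge1}w_kx^k\not\equiv0$ with $w_k\ge0$ is a preserver when $c\le1/2$. We know of no earlier result that covers all such series on arbitrary graphs. Exact zeros have been studied for discrete models by Loh and Wainwright [11], where single-vertex separators are also special, and for Schur multipliers by Leonelli [9].

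Section 2 gives the transformed covariance and studies its individual terms. Section 3 proves the sign rule. Section 4 estimates the entries under an operator norm condition, and Section 5 gives the counterexamples. Section 6 returns to the graphs of [13], and Section 7 concludes.

## 2. Covariance after transformation

Let $X\sim\mathcal N(0,\Sigma_\rho)$ in $\mathbb R^d$, with $d\ge2$. Its graph joins $i\ne j$ when $(\Gamma_\rho)_{ij}\ne0$. Different components are independent, so we assume throughout that the graph is connected. Let $Y_i=f_i(X_i)$ have finite, nonzero variance, and write $\Sigma_\pi=(\tau_{ij})$ for the covariance of $Y$.

Inequalities between matrices are entrywise. We write $U^{\circ k}=(U_{ij}^k)$ and $\varphi[U]=(\varphi(U_{ij}))$.

### 2.1. Hermite expansion

Let $h_k$ be the orthonormal Hermite polynomials for the standard normal law, and set

$$a_k(i)=\sigma_{ii}^{-k/2}\,\mathbb E\big[f_i(X_i)\,h_k(X_i/\sqrt{\sigma_{ii}})\big].$$

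Mehler's classical formula gives the absolutely convergent series

$$\tau_{ij}=\sum_{k\ge1}a_k(i)\,a_k(j)\,\sigma_{ij}^k . \tag{2}$$

For the smooth functions of [13], this is the covariance formula proved there, with $a_k(i)=\mathbb E f^{(k)}(X_i)/\sqrt{k!}$. Each $\Sigma_\rho^{\circ k}$ is positive definite by the Schur product theorem, and each $i$ has some $a_k(i)\ne0$. Hence $\Sigma_\pi$ is positive definite.

**Example 2.1.** If $\sigma_{ii}=1$ and $f_i=f$ for all $i$, then $a_k(i)=a_k$ does not depend on $i$. Thus $\Sigma_\pi=\varphi[\Sigma_\rho]$, where $\varphi(x)=\sum_{k\ge1}w_kx^k$ and $w_k=a_k^2$. Exactly one $w_k$ is nonzero if and only if $f=\alpha+\beta h_m$ almost everywhere, for some $m\ge1$ and $\beta\neq0$. We then call $f$ a *Hermite transformation* of degree $m$.

**Example 2.2.** For $f(x)=\sin x$, we have $a_k(i)=(-1)^{(k-1)/2}e^{-\sigma_{ii}/2}/\sqrt{k!}$ for odd $k$, and $a_k(i)=0$ for even $k$. For $f(x)=x^3$, the nonzero coefficients are $a_1(i)=3\sigma_{ii}$ and $a_3(i)=\sqrt6$.

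### 2.2. Attractive matrices

A *$Z$-matrix* is a square matrix with nonpositive off-diagonal entries. We call a symmetric positive definite matrix $U$ *attractive* if $U^{-1}$ is a $Z$-matrix. By the graph of $U$ we mean that of $U^{-1}$. Attractiveness is preserved by positive definite limits, and by $U\mapsto DUD$ for positive diagonal $D$. We use two known facts.

**(F1)** [2, Chapter 6] A $Z$-matrix whose eigenvalues are real and positive has a nonnegative inverse. If the matrix is also symmetric, the $(i,j)$ entry of its inverse is positive exactly when a path of nonzero entries joins $i$ to $j$.

**(F2)** [3] If $U$ is attractive, then so is $U^{\circ m}$ for every integer $m\ge1$.

For positive definite $U$, let $V(U)$ be the diagonal matrix of conditional variances $1/(U^{-1})_{ii}$, so that $0<V(U)_{ii}\le U_{ii}$. The matrix of regression coefficients is $P(U)=I-V(U)U^{-1}$. It has zero diagonal, it is nonnegative when $U$ is attractive, and it satisfies

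$$P(U)\,U=U-V(U). \tag{3}$$

In particular, $U_{ij}=\sum_lP(U)_{il}U_{lj}$ for $i\ne j$. Also $P(DUD)=DP(U)D^{-1}$. Put

$$c(U)=\max_i\sum_l|P(U)_{il}|.$$

For attractive $U$, the condition $c(U)\le1$ means $U^{-1}\mathbf 1\ge0$.

We use Hölder's inequality in the following form. If $q_l,x_l\ge0$, $\sum_l q_l\le s$ and $r\ge1$, then

$$\Big(\sum_lq_lx_l\Big)^r\le s^{r-1}\sum_lq_lx_l^r. \tag{4}$$

### 2.3. Entrywise powers

The first lemma shows that taking powers weakens the coupling. The use of $W^{-1}W^{\circ m}$ in its proof follows [4].

**Lemma 2.1.** *If $U$ is attractive and $c=c(U)\le1$, then $c(U^{\circ m})\le c^m$ for every integer $m\ge1$.*

*Proof.* Fix $i$, let $S$ be the set of other indices, and put $K=U^{-1}$ and $W=U_{SS}$. Then $W^{-1}=K_{SS}-K_{Si}K_{iS}/K_{ii}$ is a $Z$-matrix, and

$$W^{-1}\mathbf 1=(K\mathbf 1)_S-K_{Si}(K\mathbf 1)_i/K_{ii}\ge0 .$$

So $W$ is attractive and $c(W)\le1$. By (3) and (4), $W^{\circ m}\le P(W)W^{\circ m}$ off the diagonal. Therefore $M=W^{-1}W^{\circ m}$ is a $Z$-matrix. Its eigenvalues are positive, because it is a product of two positive definite matrices. By (F1),

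$$\mu:=(W^{\circ m})^{-1}\mathbf 1=M^{-1}W^{-1}\mathbf 1\ge0 .$$

For $j\in S$, (3) and (4) give

$$\sum_{l\in S}P(U^{\circ m})_{il}U_{lj}^m=U_{ij}^m\le c^{m-1}\sum_{l\in S}P(U)_{il}U_{lj}^m .$$

Multiplying by $\mu_j$ and summing over $j\in S$ gives $\sum_lP(U^{\circ m})_{il}\le c^m$. The summands are nonnegative by (F2). ∎

The second lemma locates the zeros in the inverse of a power. It needs no bound on $c$.

**Lemma 2.2.** *Let $U$ be attractive with connected graph, let $m\ge2$ be an integer, and let $i\ne j$. Then $((U^{\circ m})^{-1})_{ij}=0$ if and only if some third vertex $k$ lies on every path from $i$ to $j$.*

*Proof.* For distinct $i,j,k$, the number $U_{ij}-U_{ik}U_{kj}/U_{kk}$ is the $(i,j)$ entry of the inverse of the matrix obtained by deleting row and column $k$ from $U^{-1}$. By (F1),

$$k\text{ separates } i\text{ from } j\iff U_{ij}U_{kk}=U_{ik}U_{kj}. \tag{5}$$

If this identity holds for $U$, then it holds for the attractive matrix $U^{\circ m}$. So $i$ and $j$ are not adjacent in the graph of $U^{\circ m}$, which proves one direction.

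For the converse, note that all entries of $U$ are positive. Let $p$ be row $i$ of $P(U^{\circ m})$, and let $A$ be its support, which is nonempty and does not contain $i$. On $\mathbb R^A$ use the strictly convex norm $\|x\|=(\sum_{a\in A}p_a|x_a|^m)^{1/m}$, and let $u_l=(U_{al})_{a\in A}$. Applying (3) to $U^{\circ m}$ gives

$$\|u_l\|=U_{il}\quad(l\ne i),\qquad \|u_i\|<U_{ii}.$$

Let $j\notin A\cup\{i\}$ and $P=P(U)$. By (3), $u_j=\sum_lP_{jl}u_l$, so

$$U_{ij}=\|u_j\|\le\sum_lP_{jl}\|u_l\|\le\sum_lP_{jl}U_{il}=U_{ij}.$$

Both inequalities are therefore equalities. The second shows that $j$ is not a neighbor of $i$. The first shows that $u_j$ is a positive multiple of $u_l$ for every neighbor $l$ of $j$.

Suppose $j$ has a neighbor $k\in A$, and write $u_j=tu_k$. Coordinate $k$ gives $t=U_{kj}/U_{kk}$, and taking norms gives $U_{ij}=tU_{ik}$. By (5), $k$ separates $i$ from $j$.

For general $j\notin A\cup\{i\}$, take a simple path from $i$ to $j$. Let $j'$ be its first vertex outside $A\cup\{i\}$, and let $k$ precede $j'$. Since $j'$ is not a neighbor of $i$, we have $k\in A$, so $k$ separates $i$ from $j'$. The rest of the path joins $j'$ to $j$ and avoids $k$. Hence $k$ separates $i$ from $j$. ∎

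## 3. Signs of the inverse covariance

We now need to add the terms of (2). By (3), a matrix reproduces its own off-diagonal entries when multiplied by its regression matrix. The next lemma says that two attractive matrices can be added if the regression matrix of the first at least doubles the off-diagonal entries of the second.

**Lemma 3.1.** *Let $G_1,G_2$ be attractive, and write $K_s=G_s^{-1}$, $P_s=P(G_s)$ and $V_s=V(G_s)$. Suppose that*

$$(P_1G_2)_{ij}\ge2(G_2)_{ij}\qquad\text{for all } i\ne j. \tag{6}$$

*Then $G=G_1+G_2$ is attractive, and*

$$-(G^{-1})_{ij}\ge\frac{(V_1)_{ii}(V_1)_{jj}}{G_{ii}G_{jj}}\,|(K_1)_{ij}|\qquad(i\ne j). \tag{7}$$

*If all entries of $G_2$ are positive, then (7) is strict.*

*Proof.* Let $H=(K_1+K_2)^{-1}$, which is nonnegative by (F1). Let $C=(V_1+V_2)^{-1}$ and $A_s=CV_s$, so that $A_1+A_2=I$. The variational formula for the parallel sum [1] is

$$x^TG^{-1}x=\min_{x_1+x_2=x}\big(x_1^TK_1x_1+x_2^TK_2x_2\big).$$

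Substitute $x_1=A_1x+y$ and $x_2=A_2x-y$, and minimize over $y$. Since $A_1K_1-A_2K_2=C(P_2-P_1)$, the result is

$$G^{-1}=A_1K_1A_1+A_2K_2A_2-C\,(P_1-P_2)H(P_1-P_2)^T\,C. \tag{8}$$

The first two terms are $Z$-matrices. We show that the product being subtracted is nonnegative, although $P_1-P_2$ may have entries of both signs.

Put $Q=P_1-2P_2$. By (3) and (6), $QG_2$ is nonnegative off the diagonal. On the diagonal, $Q_{ii}=0$ and (3) give

$$(QG_2)_{ii}=\sum_{l\ne i}Q_{il}\sum_k(P_2)_{ik}(G_2)_{kl}=\sum_{k\ne i}(P_2)_{ik}(QG_2)_{ik}\ge0 .$$

Thus $QG_2\ge0$.

Next, $K_1G_2=V_1^{-1}(G_2-P_1G_2)$ is a $Z$-matrix by (6), and its eigenvalues are positive. Hence $(I+K_1G_2)^{-1}\ge0$ by (F1), and

$$QH=QG_2\,(I+K_1G_2)^{-1}\ge0 .$$

It follows that

$$(P_1-P_2)H(P_1-P_2)^T=P_2HP_2^T+\tfrac12(QH)P_1^T+\tfrac12P_1(QH)^T\ \ge\ P_2HP_2^T\ \ge\ 0 .$$

Now (7) follows from (8) and the bound $(A_1)_{ii}\ge(V_1)_{ii}/G_{ii}$.

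If all entries of $G_2$ are positive, its graph is connected. Then all entries of $H$ are positive, and no row of $P_2$ vanishes. So all entries of $P_2HP_2^T$ are positive, and (7) is strict. ∎

We say that the transformation has *active degrees* $\mathcal K$ if $a_k(i)=0$ for all $i$ when $k\notin\mathcal K$, while for each $k\in\mathcal K$ the numbers $a_k(1),\dots,a_k(d)$ are nonzero and have a common sign. For $m<k$ in $\mathcal K$, put

$$L_{mk}=\max_{i,l}\frac{a_k(i)\,a_m(l)}{a_m(i)\,a_k(l)}\ \ge\ 1 .$$

This measures how much the relative weight of the two degrees varies between coordinates. It equals $1$ in Example 2.1, and also for $f=\sin$ with arbitrary variances.

**Theorem 3.2.** *Let $\Sigma_\rho$ be attractive with connected graph, and let $c=c(\Sigma_\rho)$. Suppose the transformation has active degrees $\mathcal K$, with $|\mathcal K|\ge2$, and that*

$$L_{mk}\,c^{\,k-m}\le\tfrac12\qquad\text{for all consecutive elements } m<k\text{ of }\mathcal K. \tag{9}$$

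*Then $(\Gamma_\pi)_{ij}<0$ for all $i\ne j$. If $1\in\mathcal K$, then moreover*

$$|(\Gamma_\pi)_{ij}|>\frac{a_1(i)a_1(j)}{\tau_{ii}\tau_{jj}}\cdot\frac{|(\Gamma_\rho)_{ij}|}{(\Gamma_\rho)_{ii}(\Gamma_\rho)_{jj}}\qquad(i\ne j). \tag{10}$$

*If every $f_i$ is odd, "attractive" may be replaced by "balanced," and the conclusions are then (1) and (10).*

*Proof.* Replacing each $a_k(i)$ by its absolute value does not change (2). Since $L_{mn}\le L_{mk}L_{kn}$, condition (9) holds for all pairs $m<k$ in $\mathcal K$. It also forces $c<1$.

For $k\in\mathcal K$, let $D_k=\operatorname{diag}(a_k(i))$ and $T_k=D_k\Sigma_\rho^{\circ k}D_k$. Each $T_k$ is attractive by (F2) and has positive entries, and $\Sigma_\pi=\sum_{k\in\mathcal K}T_k$.

Fix $m<k$ in $\mathcal K$, and let $P'=P(\Sigma_\rho^{\circ m})$. By Lemma 2.1, the row sums of $P'$ are at most $c^m$. For $i\ne j$, apply (3) and then (4) with $r=k/m$:

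$$\sigma_{ij}^k=\Big(\sum_lP'_{il}\,\sigma_{lj}^m\Big)^{k/m}\le c^{\,k-m}\sum_lP'_{il}\,\sigma_{lj}^k .$$

Multiply by $a_k(i)a_k(j)$, and use $P(T_m)_{il}=a_m(i)P'_{il}/a_m(l)$. This gives

$$(T_k)_{ij}\le L_{mk}\,c^{\,k-m}\,(P(T_m)T_k)_{ij}\le\tfrac12\,(P(T_m)T_k)_{ij}.$$

The resulting inequality is linear in $T_k$. Therefore (6) holds when $G_1=T_m$ and $G_2$ is any sum of terms $T_k$ with $k>m$.

Starting from the highest degree and adding one lower degree at a time, Lemma 3.1 shows that every nonempty finite sum of the $T_k$ is attractive. The same then holds for infinite sums, which are positive definite limits of finite ones.

Finally, let $m=\min\mathcal K$, and apply Lemma 3.1 with $G_1=T_m$ and $G_2=\Sigma_\pi-T_m$. The entries of $G_2$ are positive, so every off-diagonal entry of $\Gamma_\pi$ is negative. When $m=1$, we have $(V_1)_{ii}=a_1(i)^2/(\Gamma_\rho)_{ii}$, and (7) becomes (10).

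In the balanced case, choose a diagonal sign matrix $S$ for which $SX$ is attractive. This changes neither $c$ nor the variances. If the $f_i$ are odd, they transform $SX$ into $SY$, so the result just proved applies to $S\Gamma_\pi S$. Since $\operatorname{sign}\sigma_{ij}=S_{ii}S_{jj}$, we obtain (1). ∎

**Corollary 3.3.** *Let $X$ have unit variances and a connected graph, and let $Y_i=f(X_i)$ have finite, nonzero variance.*

*(a) If $X$ is attractive, $c(\Sigma_\rho)\le1/2$, and $f$ is not a Hermite transformation, then (1) holds.*

*(b) If $X$ is balanced, $c(\Sigma_\rho)\le1/\sqrt2$, and $f$ is odd and not a Hermite transformation, then (1) holds.*

*(c) If $X$ is attractive and $f$ is a Hermite transformation of degree at least two, then $(\Gamma_\pi)_{ij}\le0$ for $i\ne j$. Equality holds exactly when a single vertex separates $i$ from $j$.*

*Proof.* Here $L_{mk}=1$. Active degrees differ by at least one, and by at least two when $f$ is odd. This gives (a) and (b). Part (c) is (F2) together with Lemma 2.2. ∎

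The proof of Theorem 3.2 uses only the series (2). Taking $a_k(i)=\sqrt{w_k}$, and using (F2) for monomials, gives the matrix statement from the introduction. If $U$ is attractive with $c(U)\le1/2$, then $\varphi[U]$ is attractive for every nonzero series $\varphi(x)=\sum_{k\ge1}w_kx^k$ with $w_k\ge0$ that converges at the entries of $U$.

**Example 3.1.** The Kendall and Spearman matrices of a Gaussian copula with correlation matrix $\Sigma_\rho$ are $\frac2\pi\arcsin[\Sigma_\rho]$ and $\frac6\pi\arcsin[\Sigma_\rho/2]$. Both are given by odd series with nonnegative coefficients. Their inverses therefore obey (1) whenever $\Sigma_\rho$ is balanced and $c(\Sigma_\rho)\le1/\sqrt2$.

## 4. Size of the entries at weak coupling

The hypothesis in [13, 14] bounds the operator norm of $B$, which allows large row sums. In this section we prove the sign rule under such a hypothesis, with a threshold that depends on the transformation. We also estimate each entry, however small. The proof combines walk expansions [12] with a recursion in the spirit of Kaluza's theorem on reciprocal power series [6].

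Let $\Gamma_\rho=I+B$ with $B_{ii}=0$, and let $|B|=(|B_{ij}|)$. For a walk $\omega=(\omega_0,\dots,\omega_n)$ in the graph, put $b(\omega)=\prod_{s=1}^n(-B_{\omega_{s-1}\omega_s})$. Assume $a_1(i)\ne0$, and define the relative nonlinear variance

$$\nu_i=\tau_{ii}/a_1(i)^2-\sigma_{ii}.$$

**Theorem 4.1.** *Suppose $0<\nu_-\le\nu_i\le\nu_+$ for all $i$. Let $\theta=\nu_-/(1+\nu_-)$ and $0<\eta\le\frac12\min(\nu_-,1)$. Suppose the operator norm of $|B|$ is at most*

$$\delta=\frac{\theta\eta}{4(\nu_++\eta)} .$$

*Then for $i\ne j$,*

$$(\Gamma_\pi)_{ij}=\frac{-1}{a_1(i)a_1(j)(1+\nu_i)(1+\nu_j)}\sum_{\omega:\,i\to j}b(\omega)\,(1+\eta_n)\prod_{s=1}^{n-1}\frac{\nu_{\omega_s}-\eta_s}{1+\nu_{\omega_s}}, \tag{11}$$

*where $n$ is the length of $\omega$ and the numbers $\eta_s=\eta_s(\omega)$ satisfy $|\eta_s|\le\eta$.*

*Proof.* Dividing $Y_i$ by $a_1(i)$, we may assume $a_1(i)=1$. The Neumann series gives $\sigma_{ij}=\sum_{\omega:i\to j}b(\omega)$.

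Let $i\ne j$. Since all $\sigma_{ll}\ge1$, (2) and the Cauchy–Schwarz inequality give $|\tau_{ij}-\sigma_{ij}|\le\nu_+\sigma_{ij}^2$. Using Cauchy–Schwarz again, together with $(|B|^n)_{ij}\le\delta^n$,

$$\sigma_{ij}^2\le\sum_{n\ge1}(2\delta)^n(|B|^n)_{ij}\cdot\sum_{n\ge1}(2\delta)^{-n}(|B|^n)_{ij}\le\sum_{n\ge1}(2\delta)^n(|B|^n)_{ij}.$$

We can therefore distribute $\tau_{ij}-\sigma_{ij}$ among the walks from $i$ to $j$, and write, for all $i$ and $j$,

$$\tau_{ij}=\sum_{\omega:\,i\to j}b(\omega)\,(1+e(\omega)).$$

Here $e(\omega)=\nu_i$ for the walk of length zero at $i$, and $e(\omega)=0$ for all other closed walks. Every walk of length $n\ge1$ has $|e(\omega)|\le\nu_+(2\delta)^n$.

Set $y(\omega)=1$ for walks of length zero. For length $n\ge1$, define $y$ recursively by

$$\sum_{s=0}^ny(\omega_0,\dots,\omega_s)\,\big(1+e(\omega_s,\dots,\omega_n)\big)=0. \tag{12}$$

Along a fixed walk, write $y_s=y(\omega_0,\dots,\omega_s)$ and $S_n=y_0+\dots+y_n$. Then (12) reads

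$$(1+\nu_{\omega_n})\,y_n=-S_{n-1}-\sum_{s<n}y_s\,e(\omega_s,\dots,\omega_n).$$

We claim that for each $n\ge1$ there is a number $\eta_n$ with $|\eta_n|\le\eta$ such that

$$y_n=-\frac{1+\eta_n}{1+\nu_{\omega_n}}\,S_{n-1},\qquad S_n=\frac{\nu_{\omega_n}-\eta_n}{1+\nu_{\omega_n}}\,S_{n-1}. \tag{13}$$

Suppose this holds at all indices $1\le s<n$. At those indices, $\theta/2\le S_s/S_{s-1}\le1$ and $|y_s|\le S_{s-1}$. Since also $y_0=S_0=1$, we get $|y_s|\le(2/\theta)^{n-s}S_{n-1}$ for $0\le s<n$. Thus

$$\Big|\sum_{s<n}y_s\,e(\omega_s,\dots,\omega_n)\Big|\le S_{n-1}\,\nu_+\sum_{r\ge1}(4\delta/\theta)^r=\eta\,S_{n-1},$$

which proves (13).

In particular $|y(\omega)|\le1$, so $N_{ij}=\sum_{\omega:i\to j}b(\omega)y(\omega)$ converges absolutely. Group the terms of $N\Sigma_\pi$ by the concatenated walk. By (12), $N\Sigma_\pi=\operatorname{diag}(1+\nu_i)$. Hence $(\Gamma_\pi)_{ij}=N_{ij}/(1+\nu_i)$, and (13) gives (11). ∎

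Formula (11) shows how the non-edge entries arise. Each interior vertex of a walk passes on roughly the fraction $\nu/(1+\nu)$ of its weight. For a linear transformation, nothing would be passed on.

**Corollary 4.2.** *Let $f$ be measurable with $|f(x)|\le Ce^{C|x|}$. Suppose that $f$ is not almost everywhere affine, and that $\mathbb E[Zf(Z)]\ne0$ for standard normal $Z$. Then there is $\delta_0(f)>0$ such that (1) holds for $Y_i=f(X_i)$ in every connected balanced model $\Gamma_\rho=I+B$ with $B_{ii}=0$ and $\|B\|\le\delta_0(f)$, whatever the dimension.*

*Proof.* By dominated convergence, $a_1(i)$ and $\nu_i$ are continuous functions of $\sigma_{ii}$ near $1$. At $\sigma_{ii}=1$ we have $a_1(i)\ne0$ and $\nu_i>0$. Also $1\le\sigma_{ii}\le(1-\|B\|)^{-1}$. So for small $\|B\|$, the $a_1(i)$ have a common sign, and $\nu_\pm$ can be chosen to depend only on $f$.

In a balanced model, $|B|$ and $B$ have the same operator norm. Moreover $b(\omega)$ has the sign of $\sigma_{ij}$ for every walk from $i$ to $j$. The other factors in the sum (11) are positive, so (1) follows. ∎

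## 5. Transformations that reverse a sign

We now show that the bounds on the coupling cannot be removed. Let $f$, $\varphi$ and $w_k$ be as in Example 2.1. The first lemma lets us look for examples without normalizing the diagonal.

**Lemma 5.1.** *Let $W$ be attractive, with connected graph and diagonal entries less than $1$. Suppose $(\varphi[W]^{-1})_{ij}>0$ for some $i\ne j$. Then there is a correlation matrix $R$ such that all off-diagonal entries of $R^{-1}$ are negative, while some off-diagonal entry of $\varphi[R]^{-1}$ is positive. If $c(W)<1$, then $c(R)<1$.*

*Proof.* Replace each variable by $n$ noisy copies. That is, let

$$R=D\otimes I_n+W\otimes J_n,$$

where $D=\operatorname{diag}(1-W_{ll})$ and $J_n$ is the matrix of ones. The matrix $H=(D^{-1}+W^{-1}/n)^{-1}$ has positive entries by (F1). Direct computation gives

$$R^{-1}=D^{-1}\otimes I_n-\tfrac1n(D^{-1}HD^{-1})\otimes J_n,\qquad R^{-1}\mathbf 1=\tfrac1n(D^{-1}HW^{-1}\mathbf 1)\otimes\mathbf 1 .$$

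These identities prove the claims about $R^{-1}$ and $c(R)$.

Next, $\varphi[R]=D'\otimes I_n+\varphi[W]\otimes J_n$, where $D'=\operatorname{diag}(\varphi(1)-\varphi(W_{ll}))$. The entry of $\varphi[R]^{-1}$ between a copy of $i$ and a copy of $j$ is

$$\tfrac1n\big((D'+n\varphi[W])^{-1}\big)_{ij}=n^{-2}\big((\varphi[W]^{-1})_{ij}+o(1)\big),$$

which is positive for large $n$. ∎

**Theorem 5.2.** *Suppose $f$ is not a Hermite transformation. Then there is an attractive model with unit variances and a pair $i\ne j$ for which $(\Gamma_\rho)_{ij}<0<(\Gamma_\pi)_{ij}$. If $w_1>0$ and $w_2=0$, as is the case for odd monotone $f$, then the model can be chosen with $c(\Sigma_\rho)<1$.*

*Proof.* For the first statement, take

$$W=\frac16\begin{pmatrix}1&1/2&1\\1/2&1&2\\1&2&5\end{pmatrix}.$$

This is the covariance of a Markov chain with positive correlations, so it is attractive. The $(1,3)$ entry of $\varphi[W]^{-1}$ has the sign of

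$$\varphi(1/12)\,\varphi(1/3)-\varphi(1/6)^2 .$$

This is positive by the Cauchy–Schwarz inequality, which is strict because at least two $w_k$ are nonzero. Now apply Lemma 5.1.

For the second statement, let $k\ge3$ be the least degree above $1$ with $w_k>0$. Let $p=(x,1-x)^T$ and $E=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. For $x,\gamma\in(0,1)$ and $\beta,\epsilon\in(0,1/4)$, consider the $6\times6$ matrix

$$K=\begin{pmatrix}\beta&-\beta\gamma p^T&0&0\\-\beta\gamma p&I_2&-\epsilon E&0\\0&-\epsilon E&I_2&-\beta\gamma p\\0&0&-\beta\gamma p^T&\beta\end{pmatrix}.$$

It is strictly diagonally dominant with connected graph, so $U=K^{-1}$ is attractive and $c(U)<1$.

Let $M$ be the block of $U$ in rows $2,3$ and columns $4,5$. By (3),

$$U_{1,\{4,5\}}=\gamma p^TM,\qquad U_{\{2,3\},6}=\gamma Mp,\qquad U_{16}=\gamma^2p^TMp.$$

Therefore $(KU^{\circ k}K)_{16}=\beta^2\Psi(\gamma,M)$, where

$$\Psi(\gamma,M)=\gamma^2\sum_{a,b}p_ap_bM_{ab}^k-\gamma^{k+1}\sum_ap_a\big[(Mp)_a^k+(M^Tp)_a^k\big]+\gamma^{2k}(p^TMp)^k .$$

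Since $Ep=(1,x)^T$ and $p^TEp=2x-x^2$,

$$\Psi(1,E)=-x^2-2(1-x)x^k+(2x-x^2)^k .$$

Because $k\ge3$, we can fix a small $x$ for which this is negative. Then fix $\gamma<1$ with $\Psi(\gamma,E)<0$.

As $\beta\to0$, the Schur complement formula gives $M\to\epsilon E(I-\epsilon^2E^2)^{-1}$. The function $\Psi$ is continuous and homogeneous in $M$. Choosing first $\epsilon$ and then $\beta$ small, we get $(KU^{\circ k}K)_{16}<0$.

Finally, as $s\to0$,

$$\varphi[sU]=w_1s\Big(U+\frac{w_k}{w_1}s^{k-1}U^{\circ k}+O(s^k)\Big).$$

Since $K_{16}=0$, inverting gives

$$w_1s\,(\varphi[sU]^{-1})_{16}=-\frac{w_k}{w_1}s^{k-1}(KU^{\circ k}K)_{16}+O(s^k),$$

which is positive for small $s>0$. Apply Lemma 5.1 to $W=sU$. ∎

The inequality $\Psi(1,M)\ge0$ is the tensorization inequality studied by Latała and Oleszkiewicz [8], which holds for exponents between $1$ and $2$. The construction exploits its failure for larger exponents.

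The last example shows that the threshold in Corollary 4.2 must depend on $f$.

**Example 5.1.** Join two vertices $i$ and $k$ to each of $n$ middle vertices, and attach one more vertex $j$ to $k$. Let $\Gamma_\rho=I+B$, where $B$ equals $-b$ on every edge and $b=2/n$. Then $\|B\|\le b(\sqrt{2n}+1)$, which tends to zero as $n\to\infty$. Fix a large $n$.

Let $s>0$ be the covariance between $k$ and a middle vertex. By (3), $\sigma_{ik}=2s$, and $\sigma_{lj}=b\sigma_{lk}$ for $l\ne j$. Hence

$$(\Gamma_\rho\Sigma_\rho^{\circ3}\Gamma_\rho)_{ij}=(b^3-b)(8s^3-2s^3)<0 .$$

Take $f(x)=x+tx^3$ and $D=\operatorname{diag}(1+3t\sigma_{ll})$. By (2), $\Sigma_\pi=D\Sigma_\rho D+6t^2\Sigma_\rho^{\circ3}$, so

$$D\Gamma_\pi D=\Gamma_\rho-6t^2\,\Gamma_\rho\Sigma_\rho^{\circ3}\Gamma_\rho+O(t^3).$$

For small $t>0$ we get $(\Gamma_\pi)_{ij}>0$, although $\sigma_{ij}>0$. Thus no bound on the operator norm alone gives the sign rule for all nonlinear odd increasing cubics.

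## 6. Applications to specific graphs

The three examples of [13] have $\Gamma_\rho=I+B$, with $B\ge0$ supported on a bipartite graph. Such a model is balanced, with $\operatorname{sign}\sigma_{ij}=(-1)^{\operatorname{dist}(i,j)}$, and $c$ is the largest row sum of $B$. The transformation is $f(x)=\sin x$. By Example 2.2 and Theorem 3.2, if $c\le1/\sqrt2$ then

$$(-1)^{\operatorname{dist}(i,j)+1}(\Gamma_\pi)_{ij}>\frac{e^{-(\sigma_{ii}+\sigma_{jj})/2}}{\tau_{ii}\tau_{jj}}\,B_{ij}\ \ge\ 0\qquad(i\ne j). \tag{14}$$

To first order in $B$, this lower bound equals the approximation for edge entries obtained in [13]. The matrix entries quoted below are from that paper.

### 6.1. Chain graph

For the closed chain with eight vertices and edge weight $1/22$, we have $c=1/11$. On an edge, (14) gives the lower bound $0.0889$, and the entry is $0.0895$. At distance two the entry is $-0.0006$. The entries at distances three and four round to zero in [13]. By (14), they are strictly positive and strictly negative, respectively.

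### 6.2. Star graph

For the star with four leaves and edge weight $1/11$, we have $c=4/11$. The lower bound on an edge is $0.173$, and the entry is $0.1795$. The entries between leaves are $-0.0025$, with the sign required by (14).

The center separates every pair of leaves. By Lemma 2.2, a Hermite transformation of the standardized variables would keep all these zeros. The closed chain and the grid have no separating vertex, so a nonlinear Hermite transformation keeps none of theirs.

### 6.3. Grid graph

For the $3\times3$ grid with edge weight $1/6$, we have $c=2/3<1/\sqrt2$. The entries in the row of a corner vertex are as follows.

| Distance | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Entry of $\Gamma_\pi$ | $0.3325$ | $-0.0099,\ -0.0197$ | $0.0011$ | $-0.0001$ |

By (14), this alternation continues at every distance, on a rectangular grid of any size, for all positive edge weights up to $1/(4\sqrt2)\approx0.177$.

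## 7. Conclusion

The small entries that a diagonal transformation creates in a precision matrix have definite signs. For a standardized attractive normal with regression row sums at most $1/2$, applying any one transformation to all coordinates leaves the moment-matching Gaussian attractive. Unless the transformation is Hermite, that Gaussian has a complete graph on each component. A sign constraint on the precision matrix therefore remains correct for the transformed data, but recovering the original graph requires a further step such as thresholding.

We have not determined the best constants. By Corollary 3.3 and Theorem 5.2, the critical value of $c$ lies in $[1/2,1)$ for general functions and in $[1/\sqrt2,1)$ for odd functions. It would also be interesting to know whether the sign rule holds at every coupling strength for stationary nearest-neighbor fields on a periodic grid.
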